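\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\title{\LARGE \bf A Short Proof of the Exact Linearization of Forward- and
Backward-Flat Systems around an Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
Schrotshamer, Kolar and Sch\"oberl have shown that forward-flat discrete-time
systems become static feedback linearizable after prolongations, and
backward-flat systems after prelongations. We give one short proof of both
theorems, for smooth submersive systems with a flat output $y=\varphi(x,u)$
around an equilibrium. At the equilibrium, the Jacobian of the state
parameterization is a Kalman controllability matrix, and the shift chains can be
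read off from its echelon form. The linearization needs no constant rank
assumption. The triangular form of the extension, with no chains in its last
block, follows under a constant rank condition. This condition holds whenever
the original construction is regular at the equilibrium.
\end{abstract}

\section{Introduction}
Flatness, a notion due to Fliess, L\'evine, Martin and Rouchon \cite{FLMR},
means that the trajectories of a control system are parameterized by an output
which can be chosen freely. In discrete time, the parameterization may involve
future as well as past values of this output \cite{DKS,GM}. Allowing only one of
the two time directions gives the forward-flat and the backward-flat systems.

Any flat discrete-time system admits a linearizing dynamic feedback \cite{DKS}.
For the two subclasses, Schrotshamer, Kolar and Sch\"oberl proved that the
feedback can be built from shift chains, first for two inputs \cite{SKStwo} and
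then for any number of inputs \cite[Theorems 1 and 2]{SKS}. The chains consist
of forward-shifts of transformed inputs (prolongations) or of backward-shifts of
functions of the system variables (prelongations).

The proofs in \cite{SKS} are recursive. The flat output is shifted until new
variables appear, a rank is computed, components are reordered, coordinates are
changed, and the process is repeated. Afterwards one has to show that the shift
orders obtained are small enough and have the right sum. For forward-flat
systems this part is taken from \cite{KDGS}, and for backward-flat systems it is
carried out anew. The subsequent paper \cite{SKScontrol} relies on the same
construction, and we know of no other proof.

In this note, we replace both recursions by a single application of the chain
rule. At the equilibrium, the columns of the Jacobian of the state
parameterization have the form $b_j,Ab_j,A^2b_j,\ldots$\,. Consequently, the
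pivots of this matrix fill an initial segment of each of these sequences, and
the remaining variables form the shift chains. Their number is correct because a
matrix of rank $n$ has $n$ pivots. Apart from linear algebra, only the inverse
function theorem is used. The argument also covers forward-flat outputs that
depend on $u$, and equilibria at which the ranks in the recursion drop. Whenever
the recursion is regular at the equilibrium, we obtain exactly the extensions of
\cite{SKS}, including their block structure.

Several ingredients are known. Completing the state parameterization to a
diffeomorphism, and transporting the Brunovsky form with it, is the method of
\cite{DKS} and \cite[Theorem 4.4]{KDGS}; see \cite{DR} for related ideas in
continuous time. Time reversal was used to link the two subclasses in
\cite{SKStest}. Rank conditions on the Jacobian of the parameterization, and the
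regularity of $\partial_u\varphi$ for backward-flat outputs, appear in
\cite{SKStwo,SKStest}. For switched linear systems, flatness was studied through
the system driven by the output in \cite{MD}. Selecting a basis made of chains
from a controllability matrix is classical \cite{Lue}. Our contribution is to
observe that such a selection, applied to the Jacobian of the parameterization,
proves both theorems.

Section~\ref{sec:flat} contains the definitions, Section~\ref{sec:lin} the
proofs, and Section~\ref{sec:ex} two examples.

\paragraph*{Notation}
We follow \cite{SKS}. The $k$-fold shift of $y$ is $y_{[k]}=\delta^k(y)$ for
$k\in\mathbb Z$, and $y^+=y_{[1]}$. For multi-indices $S=(s_1,\ldots,s_m)$ and
$S'$, we set $y_{[S]}=(y^1_{[s_1]},\ldots,y^m_{[s_m]})$, and $y_{[S,S']}$
collects all $y^j_{[k]}$ with $s_j\le k\le s'_j$. Sums and inequalities are
componentwise, and $\#S=s_1+\cdots+s_m$. All functions are smooth, and all
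statements are local around an equilibrium. Functions are called
\emph{independent} if their differentials at the equilibrium are linearly
independent.

\section{Forward- and backward-flat systems}\label{sec:flat}
Let
\begin{equation}\label{eq:sys}
  x^+=f(x,u),\qquad \dim(x)=n,\quad \dim(u)=m,
\end{equation}
have an equilibrium $(x_0,u_0)$ at which $f$ is a submersion. Choose $m$
functions $\zeta=g(x,u)$ such that $(f,g)$ is a local diffeomorphism.
Trajectories then have the coordinates
\[
  (\ldots,\zeta_{[-2]},\zeta_{[-1]},x,u,u_{[1]},\ldots),
\]
and $\delta$ acts invertibly on functions of finitely many of them. In
particular, $(x_{[-1]},u_{[-1]})=(f,g)^{-1}(x,\zeta_{[-1]})$.

\begin{defn}\label{def:flat}
An $m$-tuple $y=\varphi(x,u)$ is a \emph{forward-flat output} of \eqref{eq:sys}
if, near the equilibrium,
\begin{equation}\label{eq:fw}
  x=F_x(y_{[0,R-1]}),\qquad u=F_u(y_{[0,R]}),
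\end{equation}
and a \emph{backward-flat output} if
\begin{equation}\label{eq:bw}
  x=F_x(y_{[-R,-1]}),\qquad u=F_u(y_{[-R,0]}).
\end{equation}
In both cases the multi-index $R\ge0$ is taken to be minimal.
\end{defn}

This includes the hypotheses of both theorems in \cite{SKS}, where the
forward-flat output is of the form $\varphi(x)$. For the existence of outputs of
these forms, which is not needed here, see \cite[Section III]{SKS} and
\cite{KSS}.

The shifts of $y$ are independent \cite{DKS}. For completeness, we recall a
reason. Since $\delta$ fixes the equilibrium, it acts linearly on the
differentials there, and $\mathrm du=P(\delta)\,\mathrm dy$ for an $m\times m$
matrix $P$ of Laurent polynomials. The forward-shifts of $u$ are coordinates, so
no nonzero row of Laurent polynomials annihilates $\mathrm du$. Hence
$\det P\ne0$. If $p(\delta)\,\mathrm dy=0$, then
$p\operatorname{adj}(P)\,\mathrm du=\det(P)\,p\,\mathrm dy=0$, so
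$p\operatorname{adj}(P)=0$ and $p=0$.

We may therefore treat the shifts of $y$ as free variables. In these variables
$F_x$ is a submersion, because the components of $x$ are independent, and
\begin{equation}\label{eq:id}
  \delta(F_x)=f(F_x,F_u)
\end{equation}
holds identically.

Two independent families of functions are \emph{equivalent} if each member of
either family is a function of finitely many members of the other. An $m$-tuple
$\bar u$ defines an \emph{invertible generalized input transformation} if
$(x,\bar u,\bar u_{[1]},\ldots)$ is equivalent to $(x,u,u_{[1]},\ldots)$.
Likewise, $\bar\zeta_{[-1]}$ defines an \emph{invertible generalized coordinate
transformation} if $(x,\bar\zeta_{[-1]},\bar\zeta_{[-2]},\ldots)$ is equivalent
to $(x,\zeta_{[-1]},\zeta_{[-2]},\ldots)$.

\section{Exact linearization}\label{sec:lin}
We first complete the state by shift chains of the flat output, and then derive
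the two theorems.

\subsection{Structure of the State Parameterization}
To treat both cases together, put, for $k\ge0$,
\[
  z_k=\begin{cases}
    y_{[k]} & \text{in the forward-flat case,}\\
    y_{[-k-1]} & \text{in the backward-flat case.}
  \end{cases}
\]
Then $x=F_x(z)$, where $z$ is the ordered list
\[
  z=(z^1_0,\ldots,z^1_{r_1-1},\;\ldots,\;z^m_0,\ldots,z^m_{r_m-1}).
\]
The numbering of the components of $y$ is arbitrary but fixed. The matrix
$J=\partial_zF_x$ has rank $n$, and we label its column for $z^j_k$ by $(j,k)$.

A nonzero row vector \emph{ends} at the position of its last nonzero entry. A
position is a \emph{pivot} of $J$ if some vector in the row space of $J$ ends
there. By Gaussian elimination from the right, there are exactly $n$ pivots, and
their columns form an invertible matrix.

\begin{prop}\label{prop:main}
There is a multi-index $0\le\kappa\le R$ with $\#\kappa=n$ such that the pivots
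of $J$ at the equilibrium are the positions $(j,k)$ with $k<\kappa_j$. With
$w^j=(z^j_{\kappa_j},\ldots,z^j_{r_j-1})$, the map
\[
  T\colon z\mapsto(x,w)=(F_x(z),w^1,\ldots,w^m)
\]
is a local diffeomorphism.
\end{prop}

\begin{proof}
In the forward-flat case, $x^+=F_x(y_{[1,R]})$ does not involve $y_{[0]}$. Thus
$(x^+,y)$ are $n+m$ independent functions of $(x,u)$, and
\begin{equation}\label{eq:invfw}
  (x,u)\mapsto(x^+,y)\quad\text{is a local diffeomorphism.}
\end{equation}
In particular, $x=h(x^+,y)$ for some $h$. In the backward-flat case, it is
$x=F_x(y_{[-R,-1]})$ that does not involve $y_{[0]}$, so
\begin{equation}\label{eq:invbw}
  (x,u)\mapsto(x,y)\quad\text{is a local diffeomorphism.}
\end{equation}
Then $x^+=h(x,y)$ for some $h$, that is, $x=h(x_{[-1]},y_{[-1]})$. In both cases
we have found an identity
\begin{equation}\label{eq:rec}
  F_x(z_0,z_1,\ldots)=h\bigl(F_x(z_1,z_2,\ldots),z_0\bigr).
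\end{equation}

At the equilibrium all $z_k$ are equal. Let $c^j_k$ be the value of
$\partial F_x/\partial z^j_k$ there, so that $c^j_k=0$ for $k\ge r_j$. Let $A$
be the Jacobian of $h$ with respect to its first argument at the equilibrium.
Differentiating \eqref{eq:rec} with respect to $z^j_{k+1}$ gives
\begin{equation}\label{eq:kalman}
  c^j_{k+1}=A\,c^j_k,\qquad k\ge0.
\end{equation}
So multiplying $J$ by $A$ moves the columns of each component one place to the
left, dropping the first and appending a zero column. If a row $\ell J$ ends at
$(j,k+1)$, then the row $(\ell A)J$ ends at $(j,k)$. Hence the pivots of each
component $j$ form an initial segment, whose length we call $\kappa_j$. Clearly
$\kappa\le R$ and $\#\kappa=n$. Since the pivot columns form an invertible
matrix and $w$ lists the other variables, the Jacobian of $T$ is invertible.
\end{proof}

This is all that the linearization requires. The extensions in \cite{SKS} have
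in addition a block structure, which we now identify. Split $1,\ldots,m$ into
consecutive nonempty blocks. We call a multi-index $\mu\ge0$ \emph{triangular}
for these blocks if
\begin{itemize}
\item[(a)] $x$ and the $z^j_k$ with $k\ge\mu_j$ are independent, and
\item[(b)] each $z^j_k$ with $k<\mu_j$ is a function of $x$ and of variables
$z^i_l$, $l\ge\mu_i$, with $i$ in blocks before that of $j$.
\end{itemize}

\begin{prop}\label{prop:tri}
(i) If $J$ has the same pivots at all points near the equilibrium, then $\kappa$
is triangular for the blocks $\{1\},\ldots,\{m\}$.

(ii) If $\mu$ is triangular for some blocks, then $J$ has the same pivots at all
points near the equilibrium, $\mu=\kappa$, and $\kappa_j=r_j$ for all $j$ in the
last block.
\end{prop}

\begin{proof}
At any point, $(j,k)$ is a pivot if and only if $\mathrm dz^j_k$ is a linear
combination of $\mathrm dx$ and the differentials of the preceding entries of
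$z$.

(i) Property (a) follows from Proposition~\ref{prop:main}. By induction along
the list $z$, each $\mathrm dz^j_k$ with $k<\kappa_j$ is a combination of
$\mathrm dx,\mathrm dw^1,\ldots,\mathrm dw^{j-1}$ at every nearby point. In the
coordinates $(x,w)$, this is (b).

(ii) The variables $z^i_l$ with $l\ge r_i$ do not occur in $F_x$. Hence (b)
forces $\mu\le R$, and these variables may be frozen at their equilibrium values
in (b). By (a) and (b), $x$ and the $z^j_k$ with $\mu_j\le k<r_j$ are then
coordinates on the $z$-space, so $\#\mu=n$. By (b), the $n$ positions with
$k<\mu_j$ are pivots at every nearby point. They are therefore all the pivots,
and $\mu=\kappa$.

Columns after the last pivot vanish, so $F_x$ does not depend on $z^m_k$ for
$k\ge\kappa_m$. By \eqref{eq:invfw} or \eqref{eq:invbw}, $u$ is a function of
$(x^+,y)$ or of $(x,y)$, respectively. Thus \eqref{eq:fw} or \eqref{eq:bw} holds
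with $\kappa_m$ in place of $r_m$, and minimality gives $r_m=\kappa_m$.
Renumbering within a block preserves (a) and (b), so the same applies to every
member of the last block.
\end{proof}

\begin{rem}\label{rem:compare}
The hypothesis of (i) is a constant rank condition: for every $\nu$, the last
$\nu$ columns of $J$ have constant rank. It is implicit in \cite{SKS}. Indeed,
suppose that the coordinate changes of the recursion in \cite{SKS} are regular
at the equilibrium. Number the components and form the blocks as that recursion
does, and let $\mu$ be its multi-index $\kappa$ in the forward case and its
$\lambda-1$ in the backward case. Then (a) says that the new variables are
coordinates, and (b) restates the rule by which their shift orders are chosen.
By (ii), the constant rank condition holds and $\mu$ is our $\kappa$. The
transformations and extensions below are then those of \cite{SKS}.
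\end{rem}

From now on we write
\[
  D=(d_1,\ldots,d_m)=R-\kappa,\qquad d=\#D=\#R-n.
\]

\subsection{Forward-Flat Systems}

\begin{thm}\label{thm:fw}
Let $y=\varphi(x,u)$ be a forward-flat output of \eqref{eq:sys} around an
equilibrium. Then $\bar u=y_{[\kappa]}$ defines an invertible generalized input
transformation, with inverse of the form $u=\hat\Phi_u(x,\bar u_{[0,D]})$. The
$d$-fold prolonged system
\begin{equation}\label{eq:prol}
  \begin{aligned}
    x^+&=f\bigl(x,\hat\Phi_u(x,\bar u_{[0,D]})\bigr),\\
    \bar u^+_{[0,D-1]}&=\bar u_{[1,D]},
  \end{aligned}
\end{equation}
with state $(x,\bar u_{[0,D-1]})$ and input $\bar u_{[D]}$, is locally static
feedback linearizable. If $\kappa$ is triangular, the inputs of the last block
are not prolonged.
\end{thm}

\begin{proof}
Here $w=\bar u_{[0,D-1]}$, and $\bar u_{[D+k]}=y_{[R+k]}$ for $k\ge0$. By
Proposition~\ref{prop:main}, $(x,\bar u,\bar u_{[1]},\ldots)$ is equivalent to
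$(y,y_{[1]},\ldots)$, which by Definition~\ref{def:flat} is equivalent to
$(x,u,u_{[1]},\ldots)$. Substituting $z=T^{-1}(x,w)$ and $y_{[R]}=\bar u_{[D]}$
into $F_u$ gives $\hat\Phi_u$. By \eqref{eq:id}, the state transformation $T$
carries the Brunovsky form
\[
  y^+_{[0,R-1]}=y_{[1,R]}
\]
with input $y_{[R]}$ into \eqref{eq:prol}. The last assertion is
Proposition~\ref{prop:tri}(ii).
\end{proof}

\subsection{Backward-Flat Systems}
Put $\lambda=\kappa+1$ and $\bar\zeta=y_{[-\kappa]}$. Then
$d=\#R-\#\lambda+m$, and $w$ consists of the variables $\bar\zeta_{[-D,-1]}$. We
can write
\[
  \bar\zeta^j=\bar g^j(\bar\zeta_{[-D,-1]},x,u),
\]
where $\bar g^j$ is $\varphi^j$ if $\kappa_j=0$, and is the component
$z^j_{\kappa_j-1}$ of $T^{-1}$ otherwise.

\begin{thm}\label{thm:bw}
Let $y=\varphi(x,u)$ be a backward-flat output of \eqref{eq:sys} around an
equilibrium. Then $\bar\zeta_{[-1]}=y_{[-\lambda]}$ defines an invertible
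generalized coordinate transformation, with inverse of the form
$\zeta_{[-1]}=\hat\Phi_\zeta(x,\bar\zeta_{[-D-1,-1]})$. The $d$-fold prelonged
system
\begin{equation}\label{eq:prel}
  \begin{aligned}
    \bar\zeta^{j,+}_{[-k]}&=\bar\zeta^j_{[-k+1]}, && 2\le k\le d_j,\\
    \bar\zeta^{j,+}_{[-1]}&=\bar g^j(\bar\zeta_{[-D,-1]},x,u), && d_j\ge1,\\
    x^+&=f(x,u),
  \end{aligned}
\end{equation}
with state $(\bar\zeta_{[-D,-1]},x)$ and input $u$, is locally static feedback
linearizable. If $\kappa$ is triangular, the last block has no chains, and each
$\bar g^j$ depends only on $x$, $u$ and the chains of earlier blocks.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:main}, $(x,\bar\zeta_{[-1]},\bar\zeta_{[-2]},\ldots)$
is equivalent to $(y_{[-1]},y_{[-2]},\ldots)$, which by
Definition~\ref{def:flat} is equivalent to
$(x,\zeta_{[-1]},\zeta_{[-2]},\ldots)$. The function
$\zeta_{[-1]}=\delta^{-1}(g(F_x,F_u))$ depends only on $z=T^{-1}(x,w)$ and
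$y_{[-R-1]}=\bar\zeta_{[-D-1]}$, which gives $\hat\Phi_\zeta$. By
\eqref{eq:invbw}, $y=\varphi(x,u)$ is a regular static input transformation. By
\eqref{eq:id}, this transformation and $T$ carry the Brunovsky form
\[
  y^+_{[-R,-1]}=y_{[-R+1,0]}
\]
with input $y$ into \eqref{eq:prel}. The last assertion follows from
Proposition~\ref{prop:tri}(ii) and property (b).
\end{proof}

\begin{rem}
In \cite[Theorem 2]{SKS}, the arguments of $\hat\Phi_\zeta$ are printed as $x$
and $\bar\zeta_{[-R+\lambda-1,-1]}=\bar\zeta_{[-D,-1]}$. This range is one shift
too short. For $x^+=u$, $y=u$ and $\zeta=x$ it is empty, although $\zeta_{[-1]}$
is not a function of $x$. The prelonged system is not affected.
\end{rem}

\begin{rem}
The argument also works away from the equilibrium. At a nearby point
$p=(z_0,z_1,\ldots)$, equation \eqref{eq:kalman} becomes
$c^j_{k+1}(p)=A(p)\,c^j_k(p')$ with $p'=(z_1,z_2,\ldots)$. So
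Proposition~\ref{prop:main} holds at $p$ whenever $J$ has the same pivots at $p$
and $p'$. If $F_x$ is analytic, the pivots are constant on an open dense set.
The proofs above then give, at generic points, a triangular $\kappa$ with
$\kappa_m=r_m$, even if the equilibrium is singular.
\end{rem}

\section{Examples}\label{sec:ex}
The first example has an equilibrium at which the recursion is singular. The
second recovers a computation of \cite{SKS}.

\begin{exmp}
Consider
\[
  x^{1,+}=u^1+u^2,\qquad x^{2,+}=u^2+(x^1)^2
\]
around the origin. The output $y=u$ is backward-flat with $R=(2,2)$. Indeed,
with $\sigma=z^1_1+z^2_1$ we have $x^1=z^1_0+z^2_0$ and $x^2=z^2_0+\sigma^2$, so
\[
  J=\begin{pmatrix}1&0&1&0\\0&2\sigma&1&2\sigma\end{pmatrix}.
\]
At the origin the pivots are $(1,0)$ and $(2,0)$. Thus $\kappa=(1,1)$, and
Theorem~\ref{thm:bw} gives the linearizing prelongation
\[
  \bar\zeta^{1,+}_{[-1]}=x^1-x^2+\sigma^2,\qquad
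  \bar\zeta^{2,+}_{[-1]}=x^2-\sigma^2,
\]
where $\sigma=\bar\zeta^1_{[-1]}+\bar\zeta^2_{[-1]}$.

The recursion of \cite{SKS} is singular here in its first step. With $\zeta=x$,
the variables $\zeta_{[-1]}$ enter $y_{[-1]}$ only through
$(\zeta^1_{[-1]})^2$. Moreover, the columns $(1,1)$ and $(2,1)$ vanish at the
origin, so both chains are present for either numbering of $y$. Some regularity
is therefore needed for the last block to have no chains.
\end{exmp}

\begin{exmp}
Let $\nabla=(1-\delta^{-1})/T_s$, where $T_s$ is the sampling time. The twelve
states of the quadrotor model in \cite[Example 2]{SKS} are the position
$(x^1,x^2,x^3)$, the angles $(x^4,x^9,x^{10})$, and the images of these six
functions under $\nabla$. Its backward-flat output, in the order used there, has
$z_0=(x^3,x^4,x^1,x^2)$ and $R=(4,2,4,4)$. At the origin, with the gravitational
acceleration $g_0$, the model gives
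\[
  g_0\,\mathrm dx^{10}=\nabla^2\mathrm dx^1,\qquad
  g_0\,\mathrm dx^{9}=-\nabla^2\mathrm dx^2 .
\]
Up to nonzero factors, the rows of $J$ are therefore $\nabla^k\mathrm dz^j_0$,
with $k\le1$ for $j=1,2$ and $k\le3$ for $j=3,4$. Such a row ends at $(j,k)$.
Hence $\kappa=(2,2,4,4)$, $\lambda=(3,3,5,5)$ and $D=(2,0,0,0)$.
Theorem~\ref{thm:bw} yields a single chain of length two, attached to
$\bar\zeta^1=x^3_{[-1]}$, which is the prelongation found in \cite{SKS}.
\end{exmp}

\end{document}
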